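\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setW}{\mathcal{W}}

\title{Convergence of Projected-Search Methods for\\
       Bound-Constrained Optimization:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The quasi-Wolfe search of Ferry, Gill, Wong and Zhang adapts the Wolfe
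conditions to the projection of a ray onto a box. Their main convergence
theorem asserts that, for a class of active-set methods using this search, the
directional derivatives $\nabla f(x_k)^Tp_k$ converge to zero.

That theorem cannot be proved in the form stated: it fails for a quadratic in
three variables. The cause is that the tolerance defining the working set is
computed at the previous iterate, whereas the proof needs it to reflect the
current one.

This paper gives short proofs of corrected statements. If the lag in the
tolerance is removed, the full conclusion holds. If the hypotheses are left
exactly as they are, then of each two consecutive directional derivatives the
smaller in magnitude converges to zero, and the full conclusion holds whenever
the iterates converge. The companion theorems on finite identification of the
active set and on interior methods are obtained in a few lines each.
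\end{abstract}

\section{Introduction}

The subject of this paper is the convergence of projected-search methods for
the problem
\begin{equation}
  \operatorname*{minimize}_{x\in\R^n}\;\; f(x)
  \quad\text{subject to}\quad x\in\Omega=\{\,x:\ell\le x\le u\,\},
  \tag{BC}\label{BC}
\end{equation}
where $f$ is continuously differentiable on $\Omega$ and the bounds may be
infinite. Such a method chooses a descent direction $p_k$ and a step
$\alpha_k>0$, and sets $x_{k+1}=\proj_\Omega(x_k+\alpha_kp_k)$, where the
projection replaces each infeasible component by the bound that it violates.

Backtracking along the projected path is analyzed by
Bertsekas~\cite{Ber76,Ber82} and Calamai and Mor\'e~\cite{CalM87}. The device of
treating a variable as active when it is within a tolerance of a bound is used
in~\cite{Ber82}, and a general theory of active-set identification is given by
Burke and Mor\'e~\cite{BurM88}. Neumaier, Azmi and Kimiaei~\cite{NeuAK24} study
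an active-set method with a gradient-free search along a bent path. Conditions
of Wolfe type on the projected path are proposed by Ferry~\cite{Fer11}, and are
adopted for nonsmooth problems, without a convergence analysis, by Keskar and
W\"achter~\cite{KesW16}.

Ferry, Gill, Wong and Zhang~\cite{FGWZ} develop the \emph{quasi-Wolfe} search
and use it in both active-set and interior methods.\footnote{All statements
about~\cite{FGWZ} refer to the arXiv version of October 2021. The text of a
related version, \emph{A class of projected-search methods for
bound-constrained optimization}, has not been compared.} Their active-set
methods hold fixed a working set of variables lying within $\epsilon_k$ of a
bound. If $r_k$ is the norm of the gradient with respect to the other
variables, the tolerance is given by
\begin{equation}\label{eq:lag}
  \epsilon_0=\epsilon>0,\qquad
  \epsilon_k=\min\{\epsilon,\,r_{k-1}\}\quad(k\ge1).
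\end{equation}
The main theorem~\cite[Theorem~5.2]{FGWZ} asserts that if the level set and the
directions are bounded, then
\begin{equation}\label{eq:limit}
  \lim_{k\to\infty}|\nabla f(x_k)^Tp_k|=0.
\end{equation}
The same assertion is made for backtracking in~\cite[Theorem~5.1]{FGWZ}. Both
proofs first treat the case in which $\epsilon_k$ is bounded away from zero.
This case is then applied to a subsequence on which $r_{k_j}$ is bounded away
from zero. However, (\ref{eq:lag}) then bounds $\epsilon_{k_j+1}$, and gives no
information about $\epsilon_{k_j}$.

\subsection{Contributions and organization of the paper}

The gap just described cannot be closed, and so this paper does not prove
\cite[Theorem~5.2]{FGWZ} as it is stated. The following results are established
instead.
(i)~Theorems~5.1 and~5.2 of~\cite{FGWZ} are false
(Proposition~\ref{prop:example}).
(ii)~The limit (\ref{eq:limit}) holds for any tolerance with
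$\epsilon_k\ge\min\{\epsilon,r_k\}$, which is the situation covered by the
argument in~\cite{FGWZ}. With the rule (\ref{eq:lag}), it holds for the smaller
of each two consecutive terms (Theorem~\ref{thm:either}).
(iii)~For the unmodified quasi-Wolfe method, (\ref{eq:limit}) holds whenever
the gradients converge (Theorem~\ref{thm:wolfe}). Moreover, for the usual
directions and steps, every limit point is stationary
(Theorem~\ref{thm:stationary}).
(iv)~The identification theorem~\cite[Theorem~5.3]{FGWZ} is proved exactly as
stated, and the interior theorems~\cite[Theorems~5.4 and~5.5]{FGWZ} are proved
under the compactness assumption used in their original proofs
(Theorems~\ref{thm:identify} and~\ref{thm:interior}).

The simplification lies in Proposition~\ref{prop:short}, whose one-paragraph
proof replaces the four proofs of Theorems~5.1, 5.2, 5.4 and~5.5
in~\cite{FGWZ}; we know of no other treatment of those theorems. Its
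ingredients are not new. One is the classical unconstrained argument (see
Armijo~\cite{Arm66}, Wolfe~\cite{Wol69}, and Ortega and
Rheinboldt~\cite{OrtR70}). The other is the observation, made in~\cite{FGWZ},
that a short step meets no bound. If this observation is made first, there is
no need to estimate projected directions or to distinguish the three
quasi-Wolfe derivative conditions. The results in~(iii) use one further
inequality, which accounts for the variables that do meet a bound. No result
of~\cite{FGWZ} is assumed.

\medskip
Section~\ref{sec:search} defines the searches and proves the two estimates.
Section~\ref{sec:methods} states the assumptions on the methods. The
convergence theorems and the counterexample are in
Section~\ref{sec:convergence}, and Section~\ref{sec:summary} gives a summary.

\subsection{Notation}

The $i$th component of $x_k$ is written $[x_k]_i$, and $\|\cdot\|$ is the
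two-norm. We write
\[
  g_k=\nabla f(x_k)\qquad\text{and}\qquad\delta_k=-g_k^Tp_k,
\]
so that $\delta_k>0$ for a descent direction, and (\ref{eq:limit}) reads
$\delta_k\to0$. The set $\setA_\epsilon(x)$ consists of the indices $i$ for
which the $i$th component of $x$ is at distance at most $\epsilon$ from
$\ell_i$ or $u_i$, and $\setA(x)=\setA_0(x)$ is the active set.

\section{The Quasi-Wolfe Search}\label{sec:search}

In this section the box may vary with $k$, so that active-set and interior
methods can be treated together. The assumptions are as follows.
\begin{description}
\item[(A1)] The function $f$ is continuously differentiable on an open or
  closed box $\setD$, and the level set
  $\setL=\{\,x\in\setD:f(x)\le f(x_0)\,\}$ is compact.
\item[(A2)] $x_{k+1}=\proj_{\Omega_k}(x_k+\alpha_kp_k)$, where
  $\Omega_k\subseteq\setD$ is a closed box containing $x_k$, $\delta_k>0$, and
  $\|p_k\|\le\theta$ for a constant $\theta$.
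\item[(A3)] There are scalars $\epsilon_k\ge0$ such that, if $[p_k]_i\ne0$,
  then $[x_k]_i$ is at distance greater than $\epsilon_k$ from the bound of
  $\Omega_k$ toward which $[p_k]_i$ points.
\end{description}

\subsection{The search conditions}

Let $\psi(\alpha)=f\big(\proj_{\Omega_k}(x_k+\alpha p_k)\big)$, with the
dependence on $k$ understood. This function has one-sided derivatives
$\psi'_-$ and $\psi'_+$, and (A3) gives $\psi'_+(0)=-\delta_k$.

\begin{definition}[\cite{FGWZ}]
Fix $0<\eta_A<\eta_W<1$, $\gamma>0$ and $0<\sigma<1$, and consider the
conditions
\begin{description}
\item[(C1)] $\psi(\alpha)\le\psi(0)-\eta_A\alpha\delta_k$;
\item[(C2)] $|\psi'_-(\alpha)|\le\eta_W\delta_k$;
\item[(C3)] $|\psi'_+(\alpha)|\le\eta_W\delta_k$;
\item[(C4)] $\psi'_-(\alpha)\le0\le\psi'_+(\alpha)$ and
            $\psi'_-(\alpha)\ne\psi'_+(\alpha)$.
\end{description}
The \emph{quasi-Armijo step} is the first of $\gamma$, $\gamma\sigma$,
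$\gamma\sigma^2$, \dots\ to satisfy {\rm(C1)}. A \emph{quasi-Wolfe step} is any
$\alpha>0$ that satisfies {\rm(C1)} and one of {\rm(C2)--(C4)}.
\end{definition}

Each of (C2)--(C4) implies
\begin{equation}\label{eq:weak}
  \max\{\psi'_-(\alpha_k),\,\psi'_+(\alpha_k)\}\ge-\eta_W\delta_k,
\end{equation}
and the convergence proofs use nothing else about them. For either search,
(C1) keeps the iterates in $\setL$, and summing it over $k$ gives
\begin{equation}\label{eq:sum}
  \sum_k\alpha_k\delta_k\le\big(f(x_0)-\min\nolimits_{\setL}f\big)/\eta_A
  <\infty.
\end{equation}
As $\setL$ is compact and $\nabla f$ is continuous, it holds along any
subsequence that
\begin{equation}\label{eq:uniform}
  y_k\in\setD\ \text{ and }\ y_k-x_k\to0
  \quad\Longrightarrow\quad \nabla f(y_k)-g_k\to0.
\end{equation}

\subsection{Steps that do not reach a bound}

\begin{proposition}\label{prop:short}
Assume {\rm(A1)--(A3)}, and let each $\alpha_k$ be a quasi-Armijo or a
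quasi-Wolfe step. Then $\min\{\epsilon_k,\delta_k\}\to0$.
\end{proposition}

\begin{proof}
Suppose that $\epsilon_k\ge c$ and $\delta_k\ge c$ for some $c>0$ and all $k$
in an infinite set $\setG$. For these $k$, (A3) shows that
$\psi(\alpha)=f(x_k+\alpha p_k)$ on $[0,c/\theta]$, and (\ref{eq:sum}) shows
that $\alpha_k\to0$. Hence for large $k\in\setG$ we have $\alpha_k<\gamma$ and
$\alpha_k/\sigma<c/\theta$, and there is a $\xi_k\in(0,\alpha_k/\sigma)$ with
\[
  \nabla f(x_k+\xi_kp_k)^Tp_k=\psi'(\xi_k)\ge-\eta_W\delta_k.
\]
Indeed, for a quasi-Wolfe step take $\xi_k=\alpha_k$ and use (\ref{eq:weak});
for a quasi-Armijo step apply the mean-value theorem to the failure of (C1) at
$\alpha_k/\sigma$. Adding $\delta_k=-g_k^Tp_k$ to each side gives
\[
  (1-\eta_W)c\le\theta\,\|\nabla f(x_k+\xi_kp_k)-g_k\|,
\]
which contradicts (\ref{eq:uniform}).
\end{proof}

\subsection{Steps that reach a bound}

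The next result is needed only for Theorems~\ref{thm:wolfe}
and~\ref{thm:stationary}. We say that variable $i$ is \emph{captured} at
iteration $k$ if $[g_{k+1}]_i[p_k]_i<0$ and $[x_{k+1}]_i$ equals the bound of
$\Omega_k$ toward which $[p_k]_i$ points. Let $\nu_k$ be the norm of the
subvector of $g_{k+1}$ associated with these variables, with $\nu_k=0$ if there
are none.

\begin{proposition}\label{prop:capture}
Assume {\rm(A1)--(A3)}, and let each $\alpha_k$ be a quasi-Wolfe step. Then
$\delta_k\to0$ along every subsequence on which $\nu_k\to0$.
\end{proposition}

\begin{proof}
By the chain rule, each one-sided derivative of $\psi$ at $\alpha_k$ has the
form
\[
  g_{k+1}^Tp_k-\sum_{i\in\setS}[g_{k+1}]_i[p_k]_i,
\]
where every variable in $\setS$ has reached the bound toward which it was
moving. Only a captured variable contributes a negative term to the sum, so
both derivatives are at most $g_{k+1}^Tp_k+\theta\nu_k$. It follows from
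(\ref{eq:weak}) that
\begin{equation}\label{eq:capture}
  (1-\eta_W)\delta_k\le\theta\big(\|g_{k+1}-g_k\|+\nu_k\big).
\end{equation}
Suppose that $\nu_k\to0$ and $\delta_k\ge c>0$ along some subsequence. There,
(\ref{eq:sum}) gives $\|x_{k+1}-x_k\|\le\theta\alpha_k\to0$, and
(\ref{eq:uniform}) gives $g_{k+1}-g_k\to0$. This contradicts
(\ref{eq:capture}).
\end{proof}

\section{Projected-Search Methods}\label{sec:methods}

Both classes of method described here are due to Ferry et al.~\cite{FGWZ}.

\subsection{Active-set methods}

Given a tolerance $\epsilon_k\ge0$, the working set is
\[
  \setW_k=\{\,i:[x_k]_i\le\ell_i+\epsilon_k,\ [g_k]_i>0\,\}
     \cup\{\,i:[x_k]_i\ge u_i-\epsilon_k,\ [g_k]_i<0\,\}.
\]
Let $\widehat g_k$ be $g_k$ with the components in $\setW_k$ replaced by zero,
and let $r_k=\|\widehat g_k\|$. (In~\cite{FGWZ}, $r_k$ is written
$\|\varPi_k^T\nabla f(x_k)\|$.) The hypotheses are as follows.
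\begin{description}
\item[(H1)] The function $f$ is continuously differentiable on $\Omega$,
  $x_0\in\Omega$, and $\{\,x\in\Omega:f(x)\le f(x_0)\,\}$ is bounded.
\item[(H2)] $x_{k+1}=\proj_\Omega(x_k+\alpha_kp_k)$, with $\delta_k>0$ and
  $\|p_k\|\le\theta$.
\item[(H3)] $[p_k]_i\ge0$ if $[x_k]_i\le\ell_i+\epsilon_k$, and $[p_k]_i\le0$
  if $[x_k]_i\ge u_i-\epsilon_k$.
\item[(H4)] $[p_k]_i=0$ for all $i\in\setW_k$.
\end{description}
Together with (\ref{eq:lag}) and the choice of search, these are precisely the
hypotheses of~\cite[Theorems~5.1 and~5.2]{FGWZ}. Conditions (H1)--(H3) are
(A1)--(A3) with $\setD=\Omega_k=\Omega$, and (H4) gives
\begin{equation}\label{eq:CS}
  \delta_k=-\widehat g_k^{\,T}p_k\le\theta r_k.
\end{equation}

\subsection{Interior methods}\label{subsec:interior}

For an interior method, $f$ stands for a barrier function with a fixed barrier
parameter, defined on the open box $\setD=\{\,x:\ell<x<u\,\}$. (The vector $x$
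may include dual variables.) For a fixed $\tau\in(0,1)$, the $k$th search path
is projected onto
\begin{equation}\label{eq:box}
  \Omega_k=\{\,x:x_k-\tau(x_k-\ell)\le x\le x_k+\tau(u-x_k)\,\}.
\end{equation}
In~\cite{FGWZ} the level set is assumed to be bounded, and is treated in the
proofs as a compact subset of $\setD$. The two properties are equivalent if
$f\to+\infty$ at the boundary of $\setD$, as is the case for a barrier
function. Boundedness alone would not suffice for an arbitrary function: if
$f(x)=x$ on $(0,1)$ and $p_k=-1$, then $\delta_k=1$ for all $k$.

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Convergence analysis: active-set methods}

\begin{theorem}[Active-set projected search with either search]
\label{thm:either}
Assume {\rm(H1)--(H4)}, and let each $\alpha_k$ be a quasi-Armijo or a
quasi-Wolfe step.
\begin{enumerate}
\item[\bf(a)] If $\epsilon_k\ge\min\{\epsilon,r_k\}$ for a fixed $\epsilon>0$
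  and all $k$, then $\delta_k\to0$.
\item[\bf(b)] If $\epsilon_k$ is given by {\rm(\ref{eq:lag})}, then
  $\min\{r_{k-1},\delta_k\}\to0$ and $\min\{\delta_{k-1},\delta_k\}\to0$. In
  particular, $\liminf_{k\to\infty}\delta_k=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:short} gives $\min\{\epsilon_k,\delta_k\}\to0$. By
(\ref{eq:CS}), $\epsilon_k\ge\min\{\epsilon,\delta_k/\theta\}$ in case~(a), and
$\epsilon_k=\min\{\epsilon,r_{k-1}\}\ge\min\{\epsilon,\delta_{k-1}/\theta\}$ in
case~(b).
\end{proof}

Part~(a) covers a constant tolerance. It also covers
$\epsilon_k=\min\{\epsilon,r_k^0\}$, where $r_k^0\ge r_k$ is the value of $r_k$
for zero tolerance, i.e., the norm of the current projected gradient. Such
rules have a cost. Under~(a), a variable with $[g_k]_i\ge\epsilon$ and
$[x_k]_i\le\ell_i+\epsilon$ must be in $\setW_k$ (otherwise $r_k\ge\epsilon$,
so that $\epsilon_k\ge\epsilon$ and $i\in\setW_k$). It can therefore remain
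fixed short of its bound. It is the lag in (\ref{eq:lag}) that allows such a
variable to be released, and so the remaining results are formulated to apply
to the unmodified method.

\begin{lemma}\label{lem:once}
Assume {\rm(H2)} and {\rm(H4)}. If $[g_k]_i$ is nonzero and of constant sign
over a run of consecutive iterates, then variable $i$ is captured at most once
in the steps between these iterates.
\end{lemma}

\begin{proof}
Suppose that the sign is positive; the other case is symmetric. A capture
places the variable at $\ell_i$. For the rest of the run it belongs to the
working set and does not move.
\end{proof}

\begin{theorem}[Active-set projected search with a quasi-Wolfe search]
\label{thm:wolfe}
Assume {\rm(H1)--(H4)}, with $\epsilon_k$ given by {\rm(\ref{eq:lag})} or by
any other rule, and let each $\alpha_k$ be a quasi-Wolfe step. Then
\[
  \lim_{k\to\infty}|\nabla f(x_k)^Tp_k|=0,
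\]
unless there are an index $i$ and a constant $c>0$ such that variable $i$ is
captured with $|[g_{k+1}]_i|\ge c$ for infinitely many $k$. The exception
cannot occur if $\{g_k\}$ converges, and hence cannot occur if $\{x_k\}$
converges.
\end{theorem}

\begin{proof}
If no such $i$ and $c$ exist, then $\nu_k\to0$ and
Proposition~\ref{prop:capture} applies. If they exist and $\{g_k\}$ converges,
then $[g_k]_i$ has a nonzero limit, and the infinitely many captures contradict
Lemma~\ref{lem:once}.
\end{proof}

\begin{definition}
A point $x^*\in\Omega$ is \emph{stationary} if $x^*_i=\ell_i$ whenever
$\nabla_if(x^*)>0$, and $x^*_i=u_i$ whenever $\nabla_if(x^*)<0$. It is
\emph{nondegenerate} if, in addition, $\nabla_if(x^*)\ne0$ for every
$i\in\setA(x^*)$ with $\ell_i<u_i$.
\end{definition}

The next result is~\cite[Theorem~5.3]{FGWZ}. Its proof makes no use of the
search conditions.

\begin{theorem}[Identification of the active set]\label{thm:identify}
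Assume {\rm(H1)--(H4)} and {\rm(\ref{eq:lag})}. If $r_k\to0$ and $\{x_k\}$
converges to a nondegenerate stationary point $x^*$, then
$\setA(x_k)=\setA_{\epsilon_k}(x_k)=\setA(x^*)$ for all large $k$.
\end{theorem}

\begin{proof}
As $\epsilon_k\to0$ and $x_k\to x^*$, we have
$\setA(x_k)\subseteq\setA_{\epsilon_k}(x_k)\subseteq\setA(x^*)$ for large $k$.
Conversely, let $i\in\setA(x^*)$, where it may be assumed that $\ell_i<u_i$.
For large $k$, nondegeneracy gives $|[g_k]_i|>r_k$, so that $i\in\setW_k$ and
$[p_k]_i=0$. Thus $[x_k]_i$ is eventually constant. The constant must be the
limit $x^*_i$, and so $i\in\setA(x_k)$.
\end{proof}

The limit (\ref{eq:limit}) is of interest mainly as a step toward stationarity.
The following theorem shows that this goal can be reached without it.

\begin{theorem}[Stationarity of limit points]\label{thm:stationary}
Assume {\rm(H1)--(H4)} and {\rm(\ref{eq:lag})}, and let each $\alpha_k$ be a
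quasi-Wolfe step. If $x_{k+1}-x_k\to0$ and $\delta_k\ge c\,r_k^2$ for a
constant $c>0$, then every limit point of $\{x_k\}$ is stationary.
\end{theorem}

\begin{proof}
Let $x_k\to x^*$ for $k\in\setK$. Then $x_{k+m}\to x^*$ for each fixed $m$. For
large $k\in\setK$, Lemma~\ref{lem:once} shows that each variable with
$\nabla_if(x^*)\ne0$ is captured at most once in iterations
$k,\dots,k+2n+1$. These iterations form $n+1$ disjoint consecutive pairs, so
there is a pair $j-1$, $j$, with $j=j(k)$, in which no such variable is
captured.

Let $k\to\infty$ in $\setK$. The other components of the gradient converge to
zero, so $\nu_{j-1}\to0$ and $\nu_j\to0$. Proposition~\ref{prop:capture} and
the bound $\delta_k\ge c\,r_k^2$ give $\epsilon_j\le r_{j-1}\to0$ and
$r_j\to0$. If $\nabla_if(x^*)>0$, then eventually $[g_j]_i>r_j$, so that
$i\in\setW_j$ and $[x_j]_i\le\ell_i+\epsilon_j$. Hence $x^*_i=\ell_i$. The case
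$\nabla_if(x^*)<0$ is symmetric.
\end{proof}

The quasi-Newton directions of~\cite{FGWZ} are computed from the solution $d_k$
of
\begin{equation}\label{eq:qn}
  \operatorname*{minimize}_d\;\; g_k^Td+\tfrac12d^TH_kd
  \quad\text{subject to}\quad d_i=0\ \ (i\in\setW_k),
\end{equation}
with $p_k$ obtained by setting to zero the components of $d_k$ that violate
(H3). Each such component has $[g_k]_i[d_k]_i\ge0$, because $i\notin\setW_k$.
Thus, if the eigenvalues of $H_k$ lie in a fixed interval
$[a,b]\subset(0,\infty)$, then
\[
  \delta_k\ge-g_k^Td_k\ge\max\{\,r_k^2/b,\ a\|p_k\|^2\,\}.
\]
If the steps are also bounded, then
$\|x_{k+1}-x_k\|^2\le\alpha_k^2\delta_k/a\to0$ by (\ref{eq:sum}), and
Theorem~\ref{thm:stationary} applies. Suppose further that the level set
contains only finitely many stationary points. A bounded sequence with finitely
many limit points and $x_{k+1}-x_k\to0$ must converge. Hence
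Theorem~\ref{thm:wolfe} gives both (\ref{eq:limit}) and $r_k\to0$.

\subsection{A counterexample}

The following example shows that the conclusion of Theorem~\ref{thm:either}(b)
cannot be strengthened to (\ref{eq:limit}), and that the exception in
Theorem~\ref{thm:wolfe} does occur. The admissible constants include those used
for the quasi-Wolfe experiments in~\cite{FGWZ}.

\begin{proposition}\label{prop:example}
Let $0<\eta_A<\frac12$, $\eta_A<\eta_W<1$ and $0<\epsilon\le\frac14$, and let
\[
  f(w,y,z)=\tfrac12(wy+z^2),\qquad\Omega=[0,1]\times[0,1]\times[-1,1].
\]
There is a sequence of iterates satisfying {\rm(H1)--(H4)} and
{\rm(\ref{eq:lag})}, with quasi-Wolfe steps, such that $\delta_{4j+2}=\frac12$
for all $j\ge0$. The same iterates are generated by the quasi-Armijo search
with $\gamma=1$ and any $\sigma\in[\eta_A,1)$.
\end{proposition}

\begin{proof}
Let $\lambda=\min\{\frac12,\,\eta_W,\,1-2\eta_A\}$ and $x_0=(0,0,\epsilon)$.
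Suppose that $x_{4j}=(0,0,t)$ with $0<t\le\epsilon$, and put $s=\lambda t^2/4$.
The next four iterations are defined by the following table, in which
$\nabla f=(y/2,\,w/2,\,z)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccccccc}
 k & x_k & g_k & \epsilon_k & \setW_k & r_k & p_k & \alpha_k\\\hline
 4j   & (0,0,t) & (0,0,t) & \le\epsilon & \emptyset & t
      & (1,\,2s,\,s-t) & 1\\
 4j+1 & (1,2s,s) & (s,\frac12,s) & t & \{2\} & \sqrt2\,s
      & (0,\,0,\,(\lambda-1)s) & 1\\
 4j+2 & (1,2s,\lambda s) & (s,\frac12,\lambda s) & \sqrt2\,s & \emptyset
      & >\frac12 & (0,\,-1,\,0) & 2s\\
 4j+3 & (1,0,\lambda s) & (0,\frac12,\lambda s) & \epsilon & \{2\} & \lambda s
      & (-1,\,0,\,(\lambda-1)\lambda s) & 1
\end{array}
\]
Then $x_{4j+4}=(0,0,\lambda^2s)$ with $0<\lambda^2s\le\epsilon$, so the
construction can be repeated. The working sets follow from
$\sqrt2\,s<2s\le t\le\epsilon$ and the fact that $z$ is never within $\epsilon$
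of a bound. The four values of $\delta_k$ are
\[
  t(t-s),\qquad(1-\lambda)s^2,\qquad\tfrac12,\qquad(1-\lambda)\lambda^2s^2,
\]
and (H1)--(H4) hold with $\theta=2$. In particular, $y$ is allowed to decrease
in the third row because $2s>\epsilon_k$.

It remains to check the steps. In the first, second and fourth rows,
$x_k+p_k$ is feasible, so $\psi$ is a quadratic on $[0,1]$ and
$\psi'_-(1)=g_{k+1}^Tp_k$. In the first row,
\[
  0<\psi'_-(1)=s(2+s-t)\le2s=\tfrac12\lambda t^2\le\lambda\delta_k,
\]
and in the second and fourth rows, $\psi'_-(1)=-\lambda\delta_k$. Hence the
unit step satisfies (C2). It also satisfies (C1), because
\[
  \psi(1)-\psi(0)=\tfrac12\big(\psi'_-(1)-\delta_k\big)
  \le-\tfrac12(1-\lambda)\delta_k\le-\eta_A\delta_k.
\]

In the third row, $\psi(\alpha)=\psi(0)-\frac12\min\{\alpha,2s\}$, so (C1)
holds if and only if $\alpha\le2s/\eta_A$. Every $\alpha\in[2s,2s/\eta_A]$
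satisfies (C3) and gives the tabulated next iterate. Backtracking from
$\gamma=1$ also ends in this interval: either the unit step is accepted, or
$\alpha_k/\sigma>2s/\eta_A$, in which case $\alpha_k>2s$.
\end{proof}

These directions arise from subproblems of the form (\ref{eq:qn}). Each row has
$\delta_k\ge r_k^2/4$, so the matrix
\[
  H_k=I-\frac{p_kp_k^T}{p_k^Tp_k}
       +\frac{\widehat g_k\widehat g_k^{\,T}}{\delta_k}
\]
is positive definite, with $\|H_k\|\le5$ and $H_kp_k=-\widehat g_k$. Hence
$p_k$ solves (\ref{eq:qn}). As $r_{4j+2}>\frac12$, an upper bound on $\|H_k\|$
does not by itself imply that $r_k\to0$, contrary to the remark that follows
Theorem~5.2 in~\cite{FGWZ}.

\subsection{Convergence analysis: interior methods}

\begin{theorem}[Interior projected search with either search]
\label{thm:interior}
Assume {\rm(A1)} and {\rm(A2)}, with $\setD$ and $\Omega_k$ defined as in
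Section~{\rm\ref{subsec:interior}}, and let each $\alpha_k$ be a quasi-Armijo
or a quasi-Wolfe step. Then $\lim_{k\to\infty}|\nabla f(x_k)^Tp_k|=0$.
\end{theorem}

\begin{proof}
As $\setL$ is a compact subset of the open box $\setD$, there is a $\rho>0$
such that every component of every point of $\setL$ is at distance greater than
$\rho$ from its bounds. The iterates lie in $\setL$ by (C1), so (\ref{eq:box})
shows that (A3) holds with $\epsilon_k=\tau\rho$. The result follows from
Proposition~\ref{prop:short}.
\end{proof}

\section{Summary and Conclusions}\label{sec:summary}

The limit $\nabla f(x_k)^Tp_k\to0$ asserted for the active-set methods
of~\cite{FGWZ} is false under the stated hypotheses. What holds in general is
that the smaller of the working-set tolerance and $|\nabla f(x_k)^Tp_k|$
converges to zero. This follows from the unconstrained argument applied to the
first segment of the search path, and it gives the full limit for interior
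methods and for active-set methods whose tolerance does not lag.

For the unmodified quasi-Wolfe method, the limit can fail only if some variable
returns to a bound infinitely often with its gradient component bounded away
from zero. This is impossible if the iterates converge. The finite
identification theorem is unaffected, and every limit point is stationary when
the steps are bounded and the approximate Hessians are bounded and uniformly
positive definite.

\begin{thebibliography}{99}

\bibitem{Arm66}
L.~Armijo.
\newblock Minimization of functions having Lipschitz continuous first partial
derivatives.
\newblock {\em Pacific J. Math.}, 16:1--3, 1966.

\bibitem{Ber76}
D.~P. Bertsekas.
\newblock On the Goldstein-Levitin-Polyak gradient projection method.
\newblock {\em IEEE Trans. Automatic Control}, AC-21(2):174--184, 1976.

\bibitem{Ber82}
D.~P. Bertsekas.
\newblock Projected Newton methods for optimization problems with simple
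constraints.
\newblock {\em SIAM J. Control Optim.}, 20(2):221--246, 1982.

\bibitem{BurM88}
J.~V. Burke and J.~J. Mor\'e.
\newblock On the identification of active constraints.
\newblock {\em SIAM J. Numer. Anal.}, 25(5):1197--1211, 1988.

\bibitem{CalM87}
P.~H. Calamai and J.~J. Mor\'e.
\newblock Projected gradient methods for linearly constrained problems.
\newblock {\em Math. Program.}, 39:93--116, 1987.

\bibitem{Fer11}
M.~W. Ferry.
\newblock {\em Projected-Search Methods for Box-Constrained Optimization}.
\newblock PhD thesis, University of California, San Diego, 2011.

\bibitem{FGWZ}
M.~W. Ferry, P.~E. Gill, E.~Wong, and M.~Zhang.
\newblock Projected-search methods for bound-constrained optimization.
\newblock Report CCoM-21-01, University of California, San Diego, October 2021.
arXiv:2110.08359.

\bibitem{KesW16}
N.~S. Keskar and A.~W\"achter.
\newblock A limited-memory quasi-Newton algorithm for bound-constrained
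nonsmooth optimization.
\newblock arXiv:1612.07350, 2016.

\bibitem{NeuAK24}
A.~Neumaier, B.~Azmi, and M.~Kimiaei.
\newblock An active set method for bound-constrained optimization.
\newblock {\em Optim. Methods Softw.}, 39(6):1216--1240, 2024.

\bibitem{OrtR70}
J.~M. Ortega and W.~C. Rheinboldt.
\newblock {\em Iterative Solution of Nonlinear Equations in Several Variables}.
\newblock Academic Press, New York, 1970.

\bibitem{Wol69}
P.~Wolfe.
\newblock Convergence conditions for ascent methods.
\newblock {\em SIAM Rev.}, 11:226--235, 1969.

\end{thebibliography}

\end{document}
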